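# Complementary delivery among many stations: an arborescence formula for small distortions

Claude

*Autonomous unpublished manuscript*

**Summary.** Each of $N$ stations observes one component of a memoryless source. An encoder that knows all components broadcasts one codeword, from which station $j$ must reproduce component $i$ within distortion $D_{j,i}$. In three cases we show that the minimum rate equals the largest weight of a spanning arborescence, with ordinary rate-distortion functions as arc weights, minus the total correlation. The cases are independent successively refinable sources at all distortions, correlated finite sources of full support at small distortions (under Hamming distortion or any measure with a strict triangle inequality), and correlated Gaussian sources below explicit distortion thresholds. The number of stations and the ratios between the distortions are arbitrary. For real sources with a density, finite variances and finite differential entropy, we also determine the joint uplink and downlink rate region under squared error, up to a gap that vanishes with the largest distortion. The single-letter formula stated for this network by Kimura and Uyematsu is shown to fail for three fair bits.

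## 1. Introduction

Slepian and Wolf [1] and Wyner and Ziv [2] determined what side information is worth to a single decoder. Exact answers are much rarer when one codeword must serve several decoders with different side information, as in the problem of Heegard and Berger [3].

A basic network of this kind is the satellite system of Wyner, Wolf and Willems [4]. Station $j$ observes a source $X_j$ and describes it to a satellite. The satellite answers with one broadcast, which must give every station the sources it lacks. For lossless reproduction, the uplink rates obey Slepian–Wolf constraints, and the downlink rate is $\max_j H(X_1,\dots,X_N\mid X_j)$; see [4] for three stations and [5] for any number. Thus the broadcast costs no more than serving the neediest station alone.

Kimura and Uyematsu [6] called the downlink *complementary delivery* and asked for its rate-distortion function. They stated a single-letter formula and raised the possibility of a rate loss peculiar to lossy coding. Their rate is achievable, but their converse has a gap (Section 3.2). For two stations, codes based on modular sums appear in [7], [8]. Timo, Grant and Kramer [9] showed that two stations incur no loss for Gaussian sources, or for full-support sources at small Hamming distortions.

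For more stations, Ong, Ho and Lim [10] solved the case of independent uniform messages, each wanted exactly or not at all. Unal and Wagner [11] gave general upper and lower bounds for many decoders and matched them for a Gaussian odd-cycle network. To our knowledge, the lossy satellite problem with general $N$ and unequal distortions has remained unsolved even for independent Gaussian sources.

This paper solves it at small distortions, and at all distortions for independent successively refinable sources. Under the hypotheses of Theorem 1, the minimum rate is

$$
\max_{\tau}\sum_{(j\to i)\in\tau}R_i(D_{j,i})\;-\;T. \tag{1}
$$

Here $\tau$ ranges over the spanning arborescences on the stations, $R_i$ is the rate-distortion function of $X_i$ alone, and $T$ is the total correlation. Serving one station corresponds to a star. The rate loss is therefore the amount by which the best arborescence exceeds the best star. Theorem 2 adds the uplink and gives a high-resolution counterpart of the whole theorem of [4], for sources with a density, finite variances and finite differential entropy. We do not solve the problem for correlated sources at large distortions, which contains general index coding.

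Our lower bound is a chain-rule argument, related to the acyclic-subgraph bound of [12] and to the bounds of [11]. It gives a station exact copies of sources that it only reproduces approximately, so its tightness is not evident. The main step is to turn the Edmonds–Fulkerson dual of the arborescence problem [13], [14] into a code. The dual solution is a hierarchy of clusters of stations. Each cluster exchanges one refinement layer by modular sums, as strongly connected components exchange whole messages in [10]. One hierarchy is optimal for all roots at once. We also use successive refinement [15], backward channels in the manner of Gray [16], and the high-resolution viewpoint of Zamir and Berger [17].

Section 2 fixes notation. Section 3 states the downlink theorem and compares it with earlier results. Section 4 includes the uplink. The theorems are proved in Section 5.

## 2. Preliminaries

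Write $\mathcal I_M=\{1,\dots,M\}$. Logarithms are natural, $h$ is differential entropy, and $h_b$ is the binary entropy function. The source is $X=(X_1,\dots,X_N)$ with $N\ge2$. We write $X_S=(X_i)_{i\in S}$ and $X_{-i}=(X_k)_{k\ne i}$. The block $X^n$ consists of $n$ independent copies of $X$.

Each component is of one of two kinds.

- It has finite source and reproduction alphabets and a distortion measure $\Delta_i\ge0$ with $\min_{\hat x}\Delta_i(x,\hat x)=0$ for all $x$. Distortion levels $D\ge0$ are allowed.
- It is real with finite variance, and $\Delta_i$ is squared error. Levels $D>0$ are allowed.

Block distortion $\Delta_i^n$ is the average over letters. The rate-distortion function $R_i(D)$ of $X_i$ is finite, continuous and nonincreasing, and it vanishes for large $D$. Put $D_i(\rho)=\inf\{D:R_i(D)\le\rho\}$.

We call $X_i$ *successively refinable* if, for any values $\rho_0\le\dots\le\rho_m$ of $R_i$, there is a Markov chain $U_0\to\dots\to U_m\to X_i$ with

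$$
I(X_i;U_k)=\rho_k,\qquad E\Delta_i(X_i,U_k)=D_i(\rho_k).
$$

Every finite source under Hamming distortion has this property, as does a Gaussian source under squared error [15].

A measure $\Delta$ on a finite alphabet, which is also the reproduction alphabet, satisfies the *strict triangle inequality* if it vanishes exactly on the diagonal and

$$
\Delta(x,z)<\Delta(x,y)+\Delta(y,z)\qquad\text{for } y\notin\{x,z\}.
$$

Hamming distortion is an example. Symmetry is not required.

The *total correlation* is

$$
T=D\Big(P_X\,\Big\|\,\prod_iP_{X_i}\Big)=\sum_{i=2}^N I(X_i;X_1,\dots,X_{i-1}).
$$

It does not depend on the numbering of the components. We assume that it is finite.

An *arborescence rooted at $j$* is a spanning tree on $\mathcal I_N$ whose arcs are directed away from $j$. For real arc weights $r=(r_{k,i})_{k\ne i}$, let $\operatorname{arb}_j(r)$ be the largest total weight of such an arborescence. It can be computed in polynomial time [13]. A family of sets is *laminar* if any two members are nested or disjoint.

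## 3. Complementary delivery

### 3.1 Problem formulation

**Definition 1** (CD code). A code of length $n$ consists of an encoder and $N$ decoders. The encoder produces $A_n=\varphi_n(X^n)\in\mathcal I_{M_n}$. From $(A_n,X_j^n)$, decoder $j$ produces a reproduction $\hat X_{j,i}^n$ of $X_i^n$ for every $i\ne j$.

**Definition 2** (Minimum achievable rate). Let $\mathbf D=(D_{j,i})_{j\ne i}$. A rate $R$ is achievable if some sequence of codes satisfies

$$
\limsup_{n\to\infty}\frac1n\log M_n\le R,\qquad
\limsup_{n\to\infty}E\Delta_i^n(X_i^n,\hat X_{j,i}^n)\le D_{j,i}\quad(j\ne i).
$$

The infimum of the achievable rates is denoted by $R(\mathbf D)$.

### 3.2 Statement of results

**Theorem 1** (Arborescence formula). *Put $r_{j,i}=R_i(D_{j,i})$. For every source,*

$$
R(\mathbf D)\ \ge\ \max_j\operatorname{arb}_j(r)-T. \tag{2}
$$

*Equality holds in each of the following cases.*

*(a) The components are independent and successively refinable. The distortions are arbitrary.*

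*(b) The alphabets are finite with at least two letters each, $P_X$ is positive everywhere, and every $\Delta_i$ satisfies the strict triangle inequality. The arcs $j\to i$ with $D_{j,i}\le\theta$ form a strongly connected graph on $\mathcal I_N$, where $\theta>0$ is a constant depending only on $P_X$ and the distortion measures. The remaining distortions are arbitrary.*

*(c) $X$ is Gaussian with covariance $\Sigma$, and $\Sigma-\operatorname{diag}_i\big(\max_jD_{j,i}\big)$ is positive semidefinite.*

In case (c) the formula reads

$$
R(\mathbf D)=\frac12\log\frac{\det\Sigma}{\displaystyle\min_j\ \min_{\tau\text{ rooted at }j}\ \Sigma_{jj}\prod_{(k\to i)\in\tau}D_{k,i}}.
$$

For the three stations of [4], in any of the three cases,

$$
R(\mathbf D)=\max_{\{j,k,i\}=\{1,2,3\}}\big[r_{j,k}+\max\{r_{j,i},r_{k,i}\}\big]-T.
$$

The next four lemmas relate the theorem to earlier work and explain its hypotheses.

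**Lemma 1** (Lossless coding and index coding). *Under Hamming distortion with $\mathbf D=0$, expression (1) equals $\max_jH(X\mid X_j)$. For independent uniform messages with $D_{j,i}\in\{0,1\}$, it equals the rate found in [10].*

*Proof.* If $\mathbf D=0$, every arborescence rooted at $j$ has weight $\sum_{i\ne j}H(X_i)$. Subtracting $T=\sum_iH(X_i)-H(X)$ gives the first claim.

For the second, draw an arc $j\to i$ when station $j$ wants message $i$. Consider the strong components of this graph that no arc enters. An arborescence misses the weight of at least one message in each of them. It can miss just the shortest message of each and collect all other messages. This is the expression in [10]. ∎

Let $R_{C,j}(\mathbf D)$ be the minimum rate when only station $j$ is served. This is the conditional rate-distortion function of $X_{-j}$ given $X_j$.

**Lemma 2** (Rate loss). *Assume (a), or (c), or (b) with all distortions at most $\theta$. Then*

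$$
R(\mathbf D)-\max_jR_{C,j}(\mathbf D)=\max_j\operatorname{arb}_j(r)-\max_j\sum_{i\ne j}r_{j,i}.
$$

*Hence there is no loss if and only if some star is an arborescence of largest weight over all roots.*

*Proof.* For the star at $j$, the argument of Section 5.1 uses only decoder $j$. It gives $R_{C,j}\ge\sum_{i\ne j}r_{j,i}-T$. For the reverse inequality, use the construction in Lemma 6 with the single level $r_{j,i}$ for each $i\neq j$, and the level $\max_k r_{k,j}$ for $j$. The computation of (8) gives $I(X;V\mid X_j)=\sum_{i\ne j}r_{j,i}-T$. ∎

For $N=2$ every arborescence is a star, and we recover the small-distortion theorem of [9]. For $N\ge3$ the loss is unbounded. Take a Gaussian source with $\Sigma\succeq vI$. Let $D_{j,j+1}=\delta<v$ around a cycle through all stations, and let all other distortions equal $v$. The loss is then $\frac{N-2}{2}\log(v/\delta)$.

Theorem 2 of [6] asserts that $R(\mathbf D)$ equals

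$$
R_U(\mathbf D)=\min\ \max_jI(X;U\mid X_j).
$$

The minimum is over auxiliary variables $U$ on an alphabet of bounded size and maps $\phi_{j,i}$ with $E\Delta_i(X_i,\phi_{j,i}(U,X_j))\le D_{j,i}$. The assertion fails arbitrarily close to the lossless point.

**Lemma 3** (Failure of the single-letter formula). *Let $X_1,X_2,X_3$ be independent fair bits under Hamming distortion. Let $0<d<d'\le1/2$ satisfy $h_b(d')=2h_b(d)$. Set $D_{2,1}=0$ and $D_{1,2}=D_{3,1}=d$, and let the other three distortions be $d'$. Then*

$$
R(\mathbf D)=2\log2-2h_b(d)<R_U(\mathbf D).
$$

*Proof.* The smallest sums of $h_b(D_{j,i})$ over arborescences rooted at $1,2,3$ are $3h_b(d)$, $2h_b(d)$ and $2h_b(d)$. Theorem 1(a) gives the equality.

For any admissible $U$,

$$
I(X;U\mid X_3)=2\log2-H(X_1\mid U,X_3)-H(X_2\mid U,X_1,X_3).
$$

Each of these entropies is at most $h_b(d)$. By strict concavity of $h_b$, equality forces the corresponding conditional probabilities to be $d$ and $1-d$ almost surely. If both equalities held, all four values of $(X_1,X_2)$ would have positive probability given $(U,X_3)$. This is impossible, since $X_1$ is a function of $(U,X_2)$. The minimum defining $R_U$ is attained, so the inequality is strict. ∎

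The converse in [6] replaces a decoder's future side information by a fixed value. That step needs the future to be conditionally independent of the present source letter. Conditioning on the codeword can destroy this independence.

**Lemma 4** (Need for restrictions).

*(i) Suppose that equality holds in (2) for all $\mathbf D$ for three independent copies of a finite source. Then that source can be refined in two steps without rate loss, between any two distortion levels.*

*(ii) Without restrictions on the source and the distortions, $R(\mathbf D)$ includes the optimal rate of every index coding problem with vanishing bit error rate.*

*Proof.* (i) Given $D<D'$, set $D_{2,1}=D$ and $D_{3,1}=D'$. Choose $D_{1,2}$ so that $r_{1,2}=R_1(D)-R_1(D')$, and make the other weights zero. Then (1) equals $R_1(D)$. By independence, every code satisfies

$$
\log M_n\ge I(X_1^n;\hat X^n_{2,1},\hat X^n_{3,1}),\qquad
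\log M_n\ge I(X_1^n;\hat X^n_{3,1})+I(X_2^n;\hat X^n_{1,2}).
$$

The last term is at least $nr_{1,2}-o(n)$. Take codes of rate tending to $R_1(D)$, select a uniformly random coordinate, and pass to a limit. We obtain reproductions $\hat X,\hat X'$ with distortions at most $D,D'$ and

$$
I(X_1;\hat X')\le R_1(D'),\qquad I(X_1;\hat X,\hat X')\le R_1(D).
$$

This is Rimoldi's condition for refinement without loss [18].

(ii) Use one station for each message, holding that message and wanting nothing. Use one further station for each receiver, holding its side information and wanting its message at Hamming distortion zero. ∎

## 4. Extension to the uplink

We now let the satellite know only what the stations send to it.

**Definition 3** (Satellite code and rate region). Station $i$ sends an index $B_i\in\mathcal I_{M_{n,i}}$ that depends only on $X_i^n$. The satellite broadcasts a function $A_n\in\mathcal I_{M_{n,0}}$ of $(B_1,\dots,B_N)$. The decoders and the distortion requirements are as before. The region $\mathcal R(\mathbf D)$ consists of the vectors $(L_0,\dots,L_N)$ for which such codes exist with $\limsup_n\frac1n\log M_{n,i}\le L_i$ for $0\le i\le N$.

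For squared error put $g_{j,i}=-\frac12\log(2\pi eD_{j,i})$. Let $\mathcal R^*(\mathbf D)$ be the set of vectors satisfying

$$
L_0\ge\max_j\big[h(X_{-j}\mid X_j)+\operatorname{arb}_j(g)\big], \tag{3}
$$

$$
\sum_{i\in S}L_i\ge h(X_S\mid X_{S^c})+\sum_{i\in S}\max_jg_{j,i}
\qquad(\emptyset\ne S\subsetneq\mathcal I_N). \tag{4}
$$

**Theorem 2** (Satellite rate region at high resolution). *Let $X$ have a density on $\mathbb R^N$, finite variances and finite differential entropy. Use squared error. For every $\varepsilon>0$ there is $d>0$ such that, whenever $0<D_{j,i}\le d$ for all $j\ne i$,*

$$
\mathcal R(\mathbf D)+\varepsilon\mathbf 1\subseteq\mathcal R^*(\mathbf D),
\qquad
\mathcal R^*(\mathbf D)+\varepsilon\mathbf 1\subseteq\mathcal R(\mathbf D),
$$

*where $\mathbf 1=(1,\dots,1)$. Moreover, $R(\mathbf D)$ exceeds the right side of (3) by an amount between $0$ and $\varepsilon$.*

The estimate is uniform in the ratios between the distortions. In this limit there is no tradeoff between uplink and downlink. The uplink depends only on the finest demand for each source, while the downlink depends on which stations make the demands.

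## 5. Proof of theorems

### 5.1 Theorem 1: converse part

Fix an arborescence. Number the stations so that its root is $1$ and each $i\ge2$ has a parent $p(i)<i$. For any $\gamma>0$ and all large $n$,

$$
\begin{aligned}
\log M_n&\ge I(X^n;A_n\mid X_1^n)
=\sum_{i=2}^NI(X_i^n;A_n\mid X_1^n,\dots,X_{i-1}^n)\\
&=\sum_{i=2}^NI(X_i^n;A_n,X_1^n,\dots,X_{i-1}^n)-nT\\
&\ge\sum_{i=2}^NI(X_i^n;\hat X^n_{p(i),i})-nT
\ \ge\ n\sum_{i=2}^NR_i(D_{p(i),i}+\gamma)-nT.
\end{aligned}
$$

The last step is the point-to-point converse. Let $\gamma\to0$ and maximize over arborescences to obtain (2). ∎

### 5.2 Theorem 1: direct part

We use three lemmas. The first selects the sizes of the layers. It is a form of the duality in [13], [14]. We give the proof because one dual solution must serve every root.

**Lemma 5** (Clusters). *Let $r_{j,i}$ be real weights and put $c_i=\max_jr_{j,i}$. There are a laminar family $\mathcal C$ of sets $C\subset\mathcal I_N$ with $2\le|C|<N$ and numbers $y_C\ge0$ such that $a_i=c_i-\sum_{C\ni i}y_C$ satisfies*

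$$
a_i+\sum_{C\supseteq\{i,j\}}y_C\ge r_{j,i}\qquad(j\ne i), \tag{5}
$$

$$
\sum_{i\ne j}a_i+\sum_C(|C|-1)y_C\le\operatorname{arb}_j(r)\qquad(j\in\mathcal I_N). \tag{6}
$$

*Furthermore, for each $i$ there is $j\ne i$ such that $a_i\ge r_{j,i}$ and such that every directed path $\pi$ from $j$ to $i$ satisfies*

$$
a_i\ge c_i-\sum_{(k\to l)\in\pi}(c_l-r_{k,l}).
$$

*Proof.* We first prove a statement about nonnegative arc costs $w_{j,i}$. There is a laminar family of nonempty proper subsets, with weights $y_C\ge0$, such that

$$
\sum_{C:\ i\in C,\ j\notin C}y_C\le w_{j,i}\qquad(j\ne i), \tag{7}
$$

and such that each vertex $j$ is the root of an arborescence of cost at most $\sum_{C\not\ni j}y_C$.

We use induction on the number of vertices. For one vertex, take the empty family. Otherwise give each singleton $\{i\}$ the weight $m_i=\min_jw_{j,i}$, and subtract $m_i$ from the costs of the arcs entering $i$. Every vertex now has an entering arc of reduced cost zero. Hence there is a directed cycle $Z$ of such arcs.

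Contract $Z$ to one vertex, keeping the least reduced cost among parallel arcs. Apply the induction hypothesis, expand $Z$ in the resulting sets, and adjoin the singletons. Add the weights of any set that occurs twice. The family obtained is laminar and consists of proper subsets.

An arc $j\to i$ within $Z$ enters only the set $\{i\}$. Any other arc $j\to i$ enters expanded sets of total weight at most $w_{j,i}-m_i$. This proves (7).

Given a root $j$, take the arborescence of the contracted graph rooted at the image of $j$, and represent its arcs by original arcs of least reduced cost. Let $z=j$ if $j\in Z$. Otherwise let $z$ be the head of the arc entering $Z$. Add all arcs of the cycle except the one entering $z$. The result is an arborescence rooted at $j$ with the same reduced cost. Restoring the subtracted amounts adds $\sum_{i\ne j}m_i$, which completes the induction.

Now take $w_{j,i}=c_i-r_{j,i}$. Each vertex has an entering arc of cost zero, so (7) forces the singletons to have weight zero. We discard them. Inequality (5) is then a restatement of (7). The left side of (6) equals

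$$
\sum_{i\ne j}c_i-\sum_C\big(|C\setminus\{j\}|-|C|+1\big)y_C
=\sum_{i\ne j}c_i-\sum_{C\not\ni j}y_C .
$$

This is at most the $r$-weight of the arborescence just constructed.

Finally, the sets containing $i$ form a chain of proper subsets. Choose $j\ne i$ outside all of them. Then (5) gives $a_i\ge r_{j,i}$. Any path from $j$ to $i$ enters every set containing $i$, so summing (7) along the path proves the last claim. ∎

List the clusters containing $i$ as $C_{i,1}\supsetneq\dots\supsetneq C_{i,\ell_i}$, where $\ell_i$ may be zero. Define the *levels* of source $i$ by

$$
\rho_{i,0}=a_i,\qquad \rho_{i,k}=\rho_{i,k-1}+y_{C_{i,k}}\quad(1\le k\le\ell_i).
$$

In the rest of this subsection $r_{j,i}=R_i(D_{j,i})$. The levels lie between $\min_jr_{j,i}$ and $c_i$, so they are values of $R_i$.

**Lemma 6** (Test channels). *In each of the cases (a), (b), (c), there are reproductions $U_{i,k}$, $0\le k\le\ell_i$, with the following properties.*

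*(T1) $I(X_i;U_{i,k})=\rho_{i,k}$ and $E\Delta_i(X_i,U_{i,k})=D_i(\rho_{i,k})$.*

*(T2) With $V=(U_{1,0},\dots,U_{N,0})$, the joint law has the form*

$$
P_V\prod_{i=1}^N\big(P_{U_{i,1}|U_{i,0}}\cdots P_{U_{i,\ell_i}|U_{i,\ell_i-1}}P_{X_i|U_{i,\ell_i}}\big).
$$

*Proof.* In case (a), take independent refinement chains.

In case (c), put $v_{i,k}=\Sigma_{ii}e^{-2\rho_{i,k}}$. Since $a_i\ge\min_jr_{j,i}$, we have $v_{i,0}\le\max_jD_{j,i}$. Hence $\Sigma-\operatorname{diag}(v_{i,0})$ is a covariance matrix. Let $V$ be Gaussian with this covariance and with the mean of $X$. Build the chains by adding independent centered Gaussian variables of variances $v_{i,k-1}-v_{i,k}$, and finally $v_{i,\ell_i}$.

Case (b) takes three steps.

*Step 1: a divisible family of backward channels.* Fix one component, with $q$ letters and measure $\Delta$. Let $\Gamma_s$ be the matrix with entries $e^{-s\Delta(x,z)}$. For large $s$, define a row vector $\mu_s$ by $\mu_s\Gamma_s=(1,\dots,1)$, and put

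$$
W_s(x,z)=\mu_s(x)e^{-s\Delta(x,z)},\qquad W_\infty=I.
$$

Choose $\eta>0$ no larger than any off-diagonal value of $\Delta$ or any slack in the strict triangle inequality. Primes denote derivatives in $s$. The entries of $\Gamma_s-I$ and $\Gamma_s'$ are $O(e^{-s\eta})$, and hence so are $\mu_s(x)-1$ and $\mu_s'(x)$. Thus, for large $s$, $W_s$ is a positive matrix whose columns sum to one. We regard it as a channel from $z$ to $x$.

Let $\tilde\Delta$ equal $\Delta$ off the diagonal and $\eta$ on it. Then for all $x,y,z$,

$$
\tilde\Delta(x,y)+\tilde\Delta(y,z)\ge\tilde\Delta(x,z)+\eta.
$$

Consequently the norm $\|F\|_s=\max_{x,z}|F(x,z)|e^{s\tilde\Delta(x,z)}$ satisfies

$$
\|F_1F_2\|_s\le qe^{-s\eta}\|F_1\|_s\|F_2\|_s .
$$

Both $\|W_s-I\|_s$ and $\|W_s'\|_s$ are bounded as $s\to\infty$. Put $G_s=-W_s^{-1}W_s'$. Expanding $W_s^{-1}=\sum_{k\ge0}(I-W_s)^k$ gives $\|G_s+W_s'\|_s=O(e^{-s\eta})$. Therefore, for $x\ne z$,

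$$
G_s(x,z)=\big(\Delta(x,z)+o(1)\big)e^{-s\Delta(x,z)},
$$

which is positive for all $s$ beyond some $s_0$. The columns of $G_s$ sum to zero, so $G_s$ is a Markov generator.

For $s_0\le s\le t<\infty$, the matrix $F(s)=W_t^{-1}W_s$ solves $-F'=FG_s$ with $F(t)=I$. It is a limit of products of stochastic matrices $I+\delta G_u$, and is therefore stochastic. For $t=\infty$ it equals $W_s$. Thus $W_s$ is the channel $W_t^{-1}W_s$ followed by $W_t$.

*Step 2: the joint law.* Write $W^{(i)}_s$ for the channels of component $i$. Since $P_X$ is positive and $W_s^{(i)}\to I$, we can take one $s_0>0$ for all components, so large that

$$
\Big(\bigotimes_iW^{(i)}_{s_i}\Big)^{-1}P_X
$$

is a positive probability vector whenever all $s_i\ge s_0$.

Let $s_0\le s_{i,0}\le\dots\le s_{i,\ell_i}\le\infty$. Give $V$ the above law with $s_i=s_{i,0}$, and continue each chain by Step 1. This yields (T2), with output law $P_X$ and with the channel $W^{(i)}_{s_{i,k}}$ from $U_{i,k}$ to $X_i$.

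For finite $s$, every reproduction $\hat X$ satisfies

$$
H(X_i\mid\hat X)\le-E\log W_s^{(i)}(X_i,\hat X)=-E\log\mu_s(X_i)+sE\Delta_i(X_i,\hat X).
$$

Equality holds when its backward channel is $W_s^{(i)}$. Hence each $U_{i,k}$ has the least distortion possible at its mutual information. For $s=\infty$ this is immediate.

*Step 3: matching the levels.* Let $\rho_i(s)$ be the mutual information across $W_s^{(i)}$ when the output law is $P_{X_i}$. This function is continuous on $[s_0,\infty]$ and is nondecreasing by Step 1. Also $\rho_i(s_0)<\rho_i(\infty)=H(X_i)$.

Choose $\kappa>0$ with $N\kappa\le H(X_i)-\rho_i(s_0)$ for all $i$. Then choose $\theta>0$ with $R_i(\theta)\ge H(X_i)-\kappa$ for all $i$. These choices do not depend on $\mathbf D$.

An arc $k\to l$ with $D_{k,l}\le\theta$ has $c_l-r_{k,l}\le\kappa$. By strong connectivity, $c_i\ge H(X_i)-\kappa$, and every other station is joined to $i$ by a path of at most $N-1$ such arcs. The last claim of Lemma 5 gives

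$$
a_i\ge H(X_i)-N\kappa\ge\rho_i(s_0).
$$

We may therefore take $s_{i,k}$ to be the least $s\in[s_0,\infty]$ with $\rho_i(s)=\rho_{i,k}$. This gives (T1). ∎

By (T2), $P_{X|V}=\prod_iP_{X_i|U_{i,0}}$. Evaluating $D(P_{XV}\|P_V\prod_iP_{X_i})$ in two ways gives $I(X;V)+T=\sum_ia_i$. Also $I(X_j;V)=a_j$. Consequently,

$$
I(X;V\mid X_j)=\sum_{i\ne j}a_i-T,\qquad
I(X_i;U_{i,k}\mid U_{i,k-1})=y_{C_{i,k}}. \tag{8}
$$

The third lemma is standard channel simulation by rejection sampling; compare [19]. It applies to finite and Euclidean alphabets alike.

**Lemma 7** (Simulation). *Let $I(Y;U\mid Z)<b$. Given $Z^n$, draw $\lceil e^{nb}\rceil$ independent codewords $U^n(k)$ from $P^n_{U|Z}$, independently of $Y^n$. Using further independent randomness, an observer of $(Y^n,Z^n)$ can select an index $K$ such that the law of $(Y^n,Z^n,U^n(K))$ is within $o(1)$ of $P_{YZU}^n$ in total variation.*

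*Proof.* Fix $b'$ with $I(Y;U\mid Z)<b'<b$, and let $\Lambda=dP^n_{U|YZ}/dP^n_{U|Z}$. Accept each codeword independently with probability $e^{-nb'}\Lambda\,\mathbf 1\{\Lambda\le e^{nb'}\}$. Select the first accepted codeword, or codeword $1$ if there is none.

Let $p$ be the probability of $\{\Lambda\le e^{nb'}\}$ under the target law, given $(Y^n,Z^n)$. An accepted codeword has the target law conditioned on this event. The conditional error in total variation is thus at most $1-p+\exp(-pe^{n(b-b')})$. By the law of large numbers, $p\to1$ in probability. ∎

We now construct the code. Fix $\gamma>0$. For the moment, all randomness is shared by the encoder and the decoders.

*Codeword selection.* Prepare a simulation of $V$ from $X$ at rate $I(X;V)+\gamma$. Assign its indices independently and uniformly to $\lceil e^{n\beta}\rceil$ bins, where

$$
\beta=\max_jI(X;V\mid X_j)+3\gamma.
$$

For each $i$ and each cluster $C=C_{i,k}$, prepare a simulation with $(Y,Z,U)=(X_i,U_{i,k-1},U_{i,k})$ at rate $y_C+\gamma$. This is possible by (8). Regard its index $K_{i,C}$ as an integer modulo $\lceil e^{n(y_C+\gamma)}\rceil$. The simulations use independent randomness.

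*Encoding.* The encoder selects $V^n$ and then, for each $i$, the successive refinements $U^n_{i,1},\dots,U^n_{i,\ell_i}$. It sends the bin of $V^n$. For each cluster $C$ it also sends the $|C|-1$ modular differences

$$
K_{i,C}-K_{\min C,\,C}\qquad(i\in C,\ i\ne\min C).
$$

*Decoding.* Station $j$ looks in the bin for the unique codeword whose information density with $X_j^n$ is at least $n(I(X_j;V)-\gamma)$.

Its own indices $K_{j,C}$ depend only on $X_j^n$, $V^n$ and the shared randomness, so it can now recompute them. From the differences it obtains $K_{i,C}$ whenever $C$ contains both $i$ and $j$. These clusters form an initial segment of $C_{i,1},C_{i,2},\dots$. Station $j$ can therefore rebuild the refinements of source $i$ in order, up to the level

$$
a_i+\sum_{C\supseteq\{i,j\}}y_C .
$$

It outputs the reproduction at that level.

*Error evaluation.* By (T2), given $(X_i,U_{i,k-1})$, the variable $U_{i,k}$ is independent of the other sources and of all reproductions generated before it. Repeated use of Lemma 7 shows that the joint law of the source and the selected codewords is within $o(1)$ of the $n$-fold product of (T2). In particular, the true $V^n$ passes every station's test with probability tending to one.

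Each fixed codeword is independent of $X_j^n$. By Markov's inequality, it passes the test of station $j$ with probability at most $e^{-n(I(X_j;V)-\gamma)}$. The expected number of passing codewords is therefore at most $2e^{n(I(X;V|X_j)+2\gamma)}$. The bins are assigned independently of everything else. So a wrong passing codeword lies in the transmitted bin with probability at most $2e^{-n\gamma}$.

*Distortion evaluation.* By (5) and (T1), the reproduction of $X_i$ used by station $j$ has single-letter distortion at most $D_{j,i}$.

For real components, clip all outputs to a fixed interval, large enough to raise each single-letter distortion by at most $\gamma$. The block distortions are then uniformly integrable, because the source has finite variances. By the law of large numbers and the error evaluation,

$$
E\sum_{j\ne i}\big(\Delta_i^n(X_i^n,\hat X^n_{j,i})-D_{j,i}-\gamma\big)^+\longrightarrow0 .
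$$

For each $n$, fix a value of the shared randomness for which the conditional expectation is no larger. The resulting deterministic codes meet all the constraints up to $\gamma$.

*Rate evaluation.* By (8) and (6), the rate tends to

$$
\beta+\sum_C(|C|-1)(y_C+\gamma)\ \le\ \max_j\operatorname{arb}_j(r)-T+O(\gamma).
$$

Letting $\gamma$ tend to zero slowly with $n$ proves Theorem 1. ∎

### 5.3 Theorem 2: converse part

The hypotheses make every $h(X_S)$ finite, and hence $T$ is finite. The Shannon lower bound gives $R_i(D_{j,i})\ge h(X_i)+g_{j,i}$. By (2), $R(\mathbf D)$ is at least the right side of (3). A satellite code is in particular a CD code, so (3) holds on $\mathcal R(\mathbf D)$.

For the uplink, let $Q_i=q_i(X_i)$ be a quantization into finitely many intervals, with

$$
I(X_i;X_{-i}\mid Q_i)\le\varepsilon/2. \tag{9}
$$

Such a quantization exists because $I(Q_i;X_{-i})$ increases to $I(X_i;X_{-i})<\infty$ along refining partitions that generate the Borel sets.

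Suppose that all $D_{j,i}\le d$. For large $n$, every mean squared error is at most $2d$. Apply $q_i$ to the letters of $\hat X^n_{j,i}$. The result differs from $Q_i^n$ in an expected fraction of positions at most

$$
\Pr\{X_i\text{ is within }d^{1/4}\text{ of an interval endpoint}\}+2d^{1/2}.
$$

This tends to zero with $d$. By Fano's inequality, we can fix $d$ so that, for all large $n$,

$$
H(Q_i^n\mid A_n,X_j^n)\le n\varepsilon/2\qquad(j\ne i). \tag{10}
$$

Let $\emptyset\ne S\subsetneq\mathcal I_N$. The pair $(B_S,X^n_{S^c})$ determines $A_n$ and includes $X_j^n$ for some $j\notin S$. Therefore

$$
\begin{aligned}
\sum_{i\in S}\log M_{n,i}
&\ge I(Q_S^n;B_S\mid X^n_{S^c})+H(B_S\mid Q_S^n,X^n_{S^c})\\
&\ge nH(Q_S\mid X_{S^c})-\frac{n|S|\varepsilon}{2}
+\sum_{i\in S}H(B_i\mid Q_i^n,X^n_{-i}).
\end{aligned}
$$

The second line uses (10), the chain rule, and the fact that $X_{-i}^n$ determines all the other uplink indices.

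Next, $(B_i,X_{-i}^n)$ determines every reproduction of $X_i^n$, including the finest. The Gaussian maximum-entropy bound and (9) give

$$
\begin{aligned}
H(B_i\mid Q_i^n,X^n_{-i})
&=nh(X_i\mid Q_i,X_{-i})-h(X_i^n\mid B_i,Q_i^n,X^n_{-i})\\
&\ge n\big[h(X_i\mid Q_i)-\varepsilon/2+\max_jg_{j,i}\big]-o(n).
\end{aligned}
$$

Finally,

$$
H(Q_S\mid X_{S^c})+\sum_{i\in S}h(X_i\mid Q_i)\ge h(X_S\mid X_{S^c}).
$$

Together these inequalities show that the rates $L_i+\varepsilon$ satisfy (4). ∎

### 5.4 Theorem 2: direct part

Let $\Xi$ be a standard Gaussian vector independent of $X$. For a source with finite variances and finite differential entropy, $h(X+\sqrt d\,\Xi)\to h(X)$ as $d\to0$ [20]. Decrease $d$ so that the difference is less than $\varepsilon/2$. Let $(L_0,\dots,L_N)\in\mathcal R^*(\mathbf D)$.

*Test channels.* Apply Lemma 5 to the weights $g$, and define the levels $\rho_{i,k}$ as before. Put $v_{i,k}=e^{-2\rho_{i,k}}/(2\pi e)$. Since $a_i\ge\min_jg_{j,i}$, we have $v_{i,0}\le d$.

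Let $U_{i,k}$ be $X_i$ plus centered Gaussian noise of variance $v_{i,k}$. Obtain each coarser version from the next finer one by adding further noise. All added noises are independent of each other and of $X$. Write $V_i=U_{i,0}$.

Adding independent noise cannot decrease differential entropy. Hence

$$
I(X_i;U_{i,k}\mid U_{i,k-1})=h(U_{i,k})-h(U_{i,k-1})+y_{C_{i,k}}\le y_{C_{i,k}} .
$$

For the same reason, every nonempty proper $S$ satisfies

$$
I_S:=I(X;V_S\mid V_{S^c})=h(V)-h(V_{S^c})+\sum_{i\in S}a_i
<h(X_S\mid X_{S^c})+\sum_{i\in S}a_i+\frac\varepsilon2 .
$$

Define the binning rates

$$
\beta_i=L_i-(c_i-a_i)+\frac\varepsilon2,\qquad
\beta_0=L_0-\sum_C(|C|-1)y_C+\frac\varepsilon2 .
$$

Inequality (4) gives $\sum_{i\in S}\beta_i>I_S$. Inequalities (3) and (6) give $\beta_0>I_{\mathcal I_N\setminus\{j\}}$ for every $j$. Since $I_S=I(X;V)-I(X;V_{S^c})$ is nondecreasing in $S$, we obtain

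$$
\min\Big\{\beta_0,\ \sum_{i\in S}\beta_i\Big\}>I_S\qquad(\emptyset\ne S\subsetneq\mathcal I_N). \tag{11}
$$

*Encoding.* Station $i$ simulates $V_i^n$ from $X_i^n$ at rate $I(X_i;V_i)+\gamma$. It sends a random bin index of this codeword at rate $\beta_i$. It also computes and sends its refinement indices $K_{i,C}$, at rates $y_C+\gamma$.

The satellite bins the tuple of the $N$ bin indices at random, at rate $\beta_0$. It broadcasts the result, together with the modular differences of Section 5.2.

*Decoding.* Station $j$ knows its own codeword. For each nonempty $S\not\ni j$, consider the log-likelihood ratio

$$
\log\frac{p(v_S\mid v_{S^c})}{\prod_{i\in S}p(v_i)},
$$

whose mean is $J_S=\sum_{i\in S}I(X_i;V_i)-I_S$. Say that a tuple of codewords passes if, for all these $S$, the sum of the ratio over the block is at least $n(J_S-\gamma)$.

The station selects the unique passing tuple that contains its own codeword and agrees with the broadcast bin. It then decodes the refinements as in Section 5.2.

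*Error evaluation.* By Lemma 7 and the law of large numbers, the true tuple passes with probability tending to one.

The codebooks of the stations in $S$ are independent of the codewords selected outside $S$. By Markov's inequality, the expected number of passing tuples that differ from the true one exactly on $S$ is at most $2^Ne^{n(I_S+N\gamma)}$.

Such a tuple gives the same broadcast bin only if all its uplink bins coincide with the true ones, or if the satellite's binning produces a collision. This has probability at most

$$
e^{-n\sum_{i\in S}\beta_i}+e^{-n\beta_0}.
$$

By (11), the total error probability tends to zero when $\gamma$ is small.

*Distortion and rate evaluation.* By (5), station $j$ obtains a version of $X_i$ with noise variance at most $D_{j,i}$. Clipping and the removal of shared randomness proceed as in Section 5.2. The rate on link $i$ is $L_i+\varepsilon/2+O(\gamma)$ for $0\le i\le N$. Letting $\gamma\to0$ proves $\mathcal R^*(\mathbf D)+\varepsilon\mathbf 1\subseteq\mathcal R(\mathbf D)$.

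These codes are also CD codes. Choosing $L_0$ equal to the right side of (3) therefore gives the upper bound on $R(\mathbf D)$. ∎
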